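\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\mathrm d}
\newcommand{\PGWS}{\textnormal{\textsc{PGWS}}}
\newcommand{\ICPGWS}{\textnormal{\textsc{IC-PGWS}}}

\title{Bayesian Best-Arm Identification with Abstention:\\ A Short Proof of the Optimal Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit Bayesian fixed-budget best-arm identification for a learner that draws $T$ samples and may abstain with probability $\alpha$. For Gaussian priors and rewards, Huang, Hou and Tan proved that the smallest probability of undetected error is $\exp\{-(1+o(1))\alpha^2T/(8\kappa^2)\}$ as $T\to\infty$ and then $\alpha\downarrow0$, where $\kappa$ is the density at zero of the gap between the two best arms. They also proved that their algorithm \PGWS{} attains this exponent. We give a short, self-contained proof of both statements. The lower bound, originally obtained through twelve lemmas, follows from one application of the Cauchy--Schwarz inequality to the posterior. The constant $\kappa$ enters both bounds through one application of dominated convergence. We also give short proofs of the polynomial lower bound without abstention and of the extension to exponential families, under the original assumptions.
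\end{abstract}

\section{Introduction}

\subsection{Problem Overview and Motivation}

In \emph{fixed-budget best-arm identification} (BAI), a learner spreads $T$ noisy measurements over $K$ arms and then names the arm it believes to be best \citep{ABM10}. \citet{HHTa} draw the arm means from a known prior and let the learner withhold its answer with probability at most $\alpha$. They found that this option changes the decay of the Bayes error from polynomial to exponential, and they determined the exponent for small $\alpha$.

Their exponent has a simple explanation. Two arms at distance $\delta$, each sampled $T/2$ times, are confused with probability about $e^{-T\delta^2/8}$. The two best arms lie within $\delta$ of each other with prior probability about $\kappa\delta$. Abstention can therefore cover the gaps up to $\delta=\alpha/\kappa$, and the error that remains is about $e^{-\alpha^2T/(8\kappa^2)}$.

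The difficult part is to show that no adaptive policy does better. The original proof replaces the prior by a locally flat submeasure and reveals side information to reduce to two arms. It then passes to a sufficient statistic and solves the resulting testing problem by rearrangement.

We show that these reductions can all be dropped. Under any policy, the differences between the true and the posterior means, measured in posterior standard deviations, are exactly standard normal. The posterior $z$-score in favor of any arm is consequently at most $\sqrt T/2$ times the true top-two gap, up to a term that is bounded in probability. This turns the explanation above into a proof.

\subsection{Problem Formulation and Top-Two Gap Complexity}

Let $K\ge2$ and $[K]:=\{1,\dots,K\}$. The vector of means $\mu$ has prior $P:=\bigotimes_k\mathcal N(\nu_k,\sigma_0^2)$. Given $\mu$, each pull of arm $k$ returns an independent $\mathcal N(\mu_k,1)$ reward. We discard the null set on which two means coincide and write $a^\star$ for the best arm. The standard normal distribution function is $\Phi$.

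\paragraph{Policies and Terminal Decisions.}
In round $t\le T$, a possibly randomized policy $\pi$ uses the past to choose an arm $A_t$ and observes its reward $X_t$. It finally outputs $\hat a_T\in[K]\cup\{?\}$, where $?$ stands for abstention. We write $\PP_\mu$ for the law given $\mu$, and $\PP,\EE$ for the joint law with $\mu\sim P$. The \emph{abstention probability}, the \emph{undetected error probability} and its optimal value are
\[
\mathcal A_T(\pi):=\PP(\hat a_T={?}),\qquad
\mathcal E_T(\pi):=\PP\big(\hat a_T\notin\{a^\star,?\}\big),\qquad
\mathfrak E_T(\alpha):=\inf_{\pi:\,\mathcal A_T(\pi)\le\alpha}\mathcal E_T(\pi).
\]
Let $\mathcal F_t$ be the history after $t$ rounds, including the randomization used so far. We include any terminal randomization in $\mathcal F_T$, so that
\begin{equation}\label{eq:error}
\mathcal E_T(\pi)=\sum_{i=1}^K\EE\big[\one\{\hat a_T=i\}\,\PP(a^\star\ne i\mid\mathcal F_T)\big].
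\end{equation}

\paragraph{The Posterior.}
Let $N_k(t)$ count the pulls of arm $k$ in the first $t$ rounds. The sampling probabilities cancel in Bayes' rule. Hence, under every policy, the means are independent given $\mathcal F_t$, with $\mu_k\sim\mathcal N(M_k(t),V_k(t))$ and
\[
V_k(t):=\frac1{\sigma_0^{-2}+N_k(t)},\qquad
M_k(t):=V_k(t)\Big(\sigma_0^{-2}\nu_k+\sum_{s\le t:\,A_s=k}X_s\Big).
\]
We omit the time argument when it equals $T$. For $i\ne j$,
\begin{equation}\label{eq:pair}
\PP(\mu_j>\mu_i\mid\mathcal F_T)=\Phi(-S_{ij}),\qquad\text{where}\quad
S_{ij}:=\frac{M_i-M_j}{\sqrt{V_i+V_j}}.
\end{equation}

\paragraph{Top-Two Gap Complexity.}
Let $\mu_{(1)}>\mu_{(2)}$ be the two largest means and $\Gamma:=\mu_{(1)}-\mu_{(2)}$ the \emph{top-two gap}. Set $\Delta_k:=\mu_{(1)}-\mu_k$ for $k\ne a^\star$, and $\Delta_{a^\star}:=\Gamma$. If $f_k$ and $F_k$ are the prior density and distribution function of $\mu_k$, the \emph{hardness parameter} is
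\begin{equation}\label{eq:kappa}
\kappa:=\sum_{i\ne j}\int f_i(x)f_j(x)\prod_{k\ne i,j}F_k(x)\,\dd x\in(0,\infty),
\end{equation}
where the sum is over ordered pairs.

A limit holds \emph{at ties} if it holds whenever the second-largest mean increases to the largest while the other $K-1$ means stay fixed. No uniformity is required. A measurable function $G$ of $\mu$ is an \emph{effective gap} if
\[
G\ge c_0\Gamma\ \text{ for some constant } c_0>0,\qquad\text{and}\qquad G/\Gamma\to1\ \text{ at ties}.
\]
In particular, $\Gamma$ is an effective gap. The following lemma is proved in Appendix~\ref{app:ties}.

\begin{lemma}[Prior Mass near Ties]\label{lem:ties}
Suppose that $\mu_1,\dots,\mu_K$ are independent, with bounded continuous densities on a common open interval. Then every effective gap $G$ satisfies $\PP(G\le\delta)=\kappa\delta+o(\delta)$ as $\delta\downarrow0$.
\end{lemma}

\subsection{Main Contributions and Results}

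We give a new proof of the main theorem of \citet{HHTa}, which states that
\begin{equation}\label{eq:main}
\limsup_{\alpha\downarrow0}\limsup_{T\to\infty}\frac{\log\mathcal E_T(\PGWS(\alpha))}{\alpha^2T}
=\liminf_{\alpha\downarrow0}\liminf_{T\to\infty}\frac{\log\mathfrak E_T(\alpha)}{\alpha^2T}
=-\frac1{8\kappa^2}.
\end{equation}
Here $\PGWS(\alpha)$ is their algorithm, which abstains with probability exactly $\alpha$. The proof has three short lemmas and otherwise uses only textbook probability.

The main simplification is in the lower bound. Lemma~\ref{lem:posterior}, a pointwise inequality for the posterior, replaces the twelve lemmas of their Appendix~C. It also gives an explicit bound for every $T$ and $\alpha$. For the upper bound we keep their outline, but Lemma~\ref{lem:ties} replaces their separate estimates for the top-two gap, for triple near-ties and for the lower tail of the limiting exponent.

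We also reprove two companion results: the polynomial lower bound without abstention (Theorem~\ref{thm:forced}) and the extension of \eqref{eq:main} to exponential families (Theorem~\ref{thm:general}). Neither is needed for \eqref{eq:main}. We do not revisit their separate result on frequentist two-arm instances.

\subsection{Related Work}

\paragraph{Bayesian BAI with and without Abstention.}
The model, both algorithms and all the asymptotic theorems below are due to \citet{HHTa}. Their fixed-confidence sequel contains a finite-horizon form of the lower bound, again derived from the flat subprior and the oracle reduction \citep[Lemma~34]{HHTb}. We know of no other proof. Without abstention, the fixed-budget problem was studied by \citet{AKSK22}. The constant $\kappa$ appears in the fixed-confidence work of \citet{JKY24}.

\paragraph{Posterior Convergence.}
\citet{Russo20} and, for Gaussian priors, \citet{QKR17} determine how fast the posterior probability of a wrong best arm can decay under any sampling rule. Their converse is the closest precedent for Lemma~\ref{lem:posterior}, and the comparison with pairwise Gaussian tails is standard in that literature. Their statements are almost-sure limits along a single sampling rule, whereas the infimum in $\mathfrak E_T(\alpha)$ lets the policy change with $T$. We obtain uniformity over policies from the exact normality of posterior residuals, a fact familiar from Bayesian regret analysis \citep{SKKS10}. Analyzing a reject option through the posterior error, as in \eqref{eq:error}, goes back to \citet{Chow70}.

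\paragraph{Change of Measure.}
The proofs of the two companion results combine known devices. For Theorem~\ref{thm:forced} we swap the two best arms, following \citet{JKY24}, and keep the smaller of the two prior densities, as \citet{RP26} do. The signed observations used there come from \citet{HHTa}. For Theorem~\ref{thm:general} we use the likelihood-ratio argument of \citet{LR85} and move two arms to a common value, as in \citet{KCG16}. Comparing one instance with a small prior region of alternatives is also a step in the fixed-confidence converse of \citet{HHTb}.

\section{Algorithm and Error Analysis}

\subsection{The Algorithm \PGWS{}}

We recall \textsc{Posterior Gap Weighted Sampling with Abstention} from \citet{HHTa}. Let $\widehat b_t$, $\widehat\Gamma(t)$ and $\widehat\Delta_k(t)$ be the quantities $a^\star$, $\Gamma$ and $\Delta_k$ computed from the vector $M(t)$ in place of $\mu$.

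\begin{enumerate}
\item \emph{Sampling.} Round $t+1$ is \emph{forced} if $N_k(t)<\sqrt{t+1}$ for some $k$. In that case such an arm is pulled, with a fixed tie-breaking rule. Otherwise arm $k$ is pulled with probability $p_k(t)\propto\widehat\Delta_k(t)^{-2}$.
\item \emph{Evidence.} After $T$ rounds, compute $R_T:=\min_{j\ne\widehat b_T}S_{\widehat b_Tj}^2/2$.
\item \emph{Decision.} Let $r_{T,\alpha}:=\inf\{r\ge0:\PP(R_T\le r)\ge\alpha\}$. Abstain if $R_T<r_{T,\alpha}$, and recommend $\widehat b_T$ if $R_T>r_{T,\alpha}$. In case of equality, randomize between the two so that the total abstention probability is $\alpha$.
\end{enumerate}
The randomization is possible because $\PP(R_T<r_{T,\alpha})\le\alpha\le\PP(R_T\le r_{T,\alpha})$. The sampling rule does not depend on $T$, so all the $R_T$ are defined on one probability space.

\subsection{Upper Bound Analysis}

\begin{theorem}[Upper Bound for \PGWS{}]\label{thm:upper}
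We have $\mathcal A_T(\PGWS(\alpha))=\alpha$ for all $T$ and $\alpha\in(0,1)$, and
\[
\limsup_{\alpha\downarrow0}\limsup_{T\to\infty}\frac{\log\mathcal E_T(\PGWS(\alpha))}{\alpha^2T}\le-\frac1{8\kappa^2}.
\]
\end{theorem}

We need one consequence of the law of large numbers, proved in Appendix~\ref{app:limit}.

\begin{lemma}[Growth of the Evidence]\label{lem:limit}
The function $G:=(\frac12\sum_k\Delta_k^{-2})^{-1/2}$ is an effective gap, and under \PGWS{} we have $R_T/T\to G^2/8$ almost surely.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The first claim holds by construction. A union bound, \eqref{eq:pair} and the inequality $\Phi(-x)\le e^{-x^2/2}$ for $x\ge0$ give
\begin{equation}\label{eq:certificate}
\PP(a^\star\ne\widehat b_T\mid\mathcal F_T)\le(K-1)e^{-R_T}.
\end{equation}
A recommendation requires $R_T\ge r_{T,\alpha}$, so \eqref{eq:error} yields $\mathcal E_T(\PGWS(\alpha))\le(K-1)e^{-r_{T,\alpha}}$.

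Fix $\varepsilon\in(0,1)$ and put $\delta:=(1-\varepsilon)\alpha/\kappa$. For all small $\alpha$,
\[
\limsup_{T\to\infty}\PP\big(R_T\le T\delta^2/8\big)\le\PP(G\le\delta)<\alpha .
\]
The first inequality follows from Lemma~\ref{lem:limit} and Fatou's lemma, and the second from Lemma~\ref{lem:ties}. Hence $r_{T,\alpha}\ge T\delta^2/8=(1-\varepsilon)^2\alpha^2T/(8\kappa^2)$ for all large $T$. Let $T\to\infty$, $\alpha\downarrow0$ and $\varepsilon\downarrow0$, in this order.
\end{proof}

\section{Lower Bounds}

\subsection{Bayesian BAI with Abstention}

Write $\tau:=T+2\sigma_0^{-2}$.

\begin{theorem}[Lower Bound with Abstention]\label{thm:lower}
For all $T$, all $\alpha\in(0,1)$ and all $\delta,\rho>0$,
\begin{equation}\label{eq:finite}
\mathfrak E_T(\alpha)\ge\Big(\PP(\Gamma\le\delta)-\alpha-\frac K{\rho^2}\Big)\,\Phi\Big(-\frac{\delta\sqrt\tau}2-\rho\Big).
\end{equation}
Consequently,
\[
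\liminf_{\alpha\downarrow0}\liminf_{T\to\infty}\frac{\log\mathfrak E_T(\alpha)}{\alpha^2T}\ge-\frac1{8\kappa^2}.
\]
\end{theorem}

Fix any policy and define the \emph{posterior residuals} $Z_k:=(\mu_k-M_k)/\sqrt{V_k}$. Given $\mathcal F_T$ they are standard normal, so the Euclidean norm of $Z$ satisfies $\EE\|Z\|^2=K$.

\begin{lemma}[Pointwise Bound on the Posterior Error]\label{lem:posterior}
Almost surely, for every arm $i$,
\[
\PP(a^\star\ne i\mid\mathcal F_T)\ge\Phi\Big(-\frac{\Gamma\sqrt\tau}2-\|Z\|\Big).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:pair}, the left side is at least $\Phi(-\min_{j\ne i}S_{ij})$. To bound this minimum at a given outcome, let $j$ have the largest true mean among the arms other than $i$. Then $\mu_i-\mu_j\le\Gamma$. Since $N_i+N_j\le T$, we also have $V_i+V_j\ge4/(V_i^{-1}+V_j^{-1})\ge4/\tau$. The Cauchy--Schwarz inequality now gives
\[
S_{ij}=\frac{\mu_i-\mu_j}{\sqrt{V_i+V_j}}+\frac{\sqrt{V_j}\,Z_j-\sqrt{V_i}\,Z_i}{\sqrt{V_i+V_j}}
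\le\frac{\Gamma\sqrt\tau}2+\|Z\|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that $\mathcal A_T(\pi)\le\alpha$. By \eqref{eq:error} and Lemma~\ref{lem:posterior},
\[
\mathcal E_T(\pi)\ge\PP\big(\hat a_T\ne{?},\ \Gamma\le\delta,\ \|Z\|\le\rho\big)\,\Phi\Big(-\frac{\delta\sqrt\tau}2-\rho\Big).
\]
By a union bound and Markov's inequality, the probability on the right is at least $\PP(\Gamma\le\delta)-\alpha-K/\rho^2$. This proves \eqref{eq:finite}.

Fix $\varepsilon>0$ and put $\delta:=(1+\varepsilon)\alpha/\kappa$. For all small $\alpha$, Lemma~\ref{lem:ties} gives $\PP(\Gamma\le\delta)>\alpha$. Choose $\rho$, independently of $T$, so large that the first factor in \eqref{eq:finite} is positive. Since $\log\Phi(-x)\sim-x^2/2$ as $x\to\infty$,
\[
\liminf_{T\to\infty}\frac{\log\mathfrak E_T(\alpha)}{T}\ge-\frac{\delta^2}8=-\frac{(1+\varepsilon)^2\alpha^2}{8\kappa^2}.
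\]
Divide by $\alpha^2$, and let $\alpha\downarrow0$ and then $\varepsilon\downarrow0$.
\end{proof}

The proof does not need the posterior means to be consistent, so it covers policies that neglect some arms. It also uses no independence between $Z$ and $\Gamma$.

Since $\mathfrak E_T(\alpha)\le\mathcal E_T(\PGWS(\alpha))$, Theorems~\ref{thm:upper} and~\ref{thm:lower} give the main theorem.

\begin{corollary}[Optimal Exponent and Optimality of \PGWS{}]
For Gaussian priors and rewards, \eqref{eq:main} holds.
\end{corollary}

\subsection{Bayesian BAI without Abstention}

The other side of the phase transition is a polynomial lower bound at $\alpha=0$.

\begin{theorem}[Lower Bound without Abstention]\label{thm:forced}
For Gaussian priors and rewards,
\[
\liminf_{T\to\infty}\sqrt T\,\mathfrak E_T(0)\ge\sqrt{2/\pi}\,\kappa .
\]
\end{theorem}

\citet{HHTa} deduce this from their flat subprior. In Appendix~\ref{app:forced} we instead integrate a two-point bound, using the change of variables behind Lemma~\ref{lem:ties}.

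\section{Extensions Beyond the Gaussian Model}

Now let the parameters $\mu_k$ range over an open interval $\mathcal I$. The best arm is the one with the largest parameter. The following three assumptions are those of \citet[Section~4]{HHTa}.

\begin{assumption}[Exponential Family]\label{ass:family}
An arm with parameter $x$ has reward density $h(\cdot)\exp\{\theta(x)g(\cdot)-\Lambda(\theta(x))\}$ with respect to a fixed measure. The natural parameter space is open and $\Lambda''>0$. The map $\theta$ is $C^4$, sends $\mathcal I$ onto the natural parameter space, and has $\theta'>0$.
\end{assumption}

The \emph{Fisher--Rao coordinate} is an antiderivative of $\theta'\sqrt{\Lambda''(\theta)}$. Passing to it preserves the order of the arms. From now on we take it as the parameter, which means that
\begin{equation}\label{eq:fisher}
\Lambda''(\theta(x))\,\theta'(x)^2=1\qquad\text{for all }x\in\mathcal I.
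\end{equation}
The gaps $\Gamma,\Delta_k$ and the constant $\kappa$ of \eqref{eq:kappa} refer to this coordinate. Let $D(x,y)$ be the Kullback--Leibler divergence of the reward law at $x$ from the reward law at $y$.

\begin{assumption}[Regular Prior]\label{ass:prior}
Under the prior $P$, the $\mu_k$ are independent and have bounded, continuous and positive densities on $\mathcal I$.
\end{assumption}

\begin{assumption}[Quadratic Growth]\label{ass:growth}
For some $c>0$ we have $D(x,y)\ge c(x-y)^2$ on $\mathcal I^2$. Decreasing $c$ if necessary, we take $c\le1/4$.
\end{assumption}

Their algorithm \ICPGWS{} differs from \PGWS{} in three places.
\begin{enumerate}
\item The leader and the gaps are computed from the maximum likelihood estimates $\widehat\mu_k(t)$. These are defined by equating $\Lambda'(\theta(\widehat\mu_k(t)))$ to the average of $g$ over the rewards of arm $k$. A fixed default value is used if there is no solution.
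\item Unforced rounds use $p_k(t)\propto\min\{1,\widehat\Gamma(t)^2/(4c\widehat\Delta_k(t)^2)\}$, or the uniform distribution if $\widehat\Gamma(t)=0$.
\item The evidence is $R_T:=-\log\max_{j\ne\widehat b_T}\PP(\mu_j\ge\mu_{\widehat b_T}\mid\mathcal F_T)$.
\end{enumerate}

\begin{theorem}[Exponential Families]\label{thm:general}
Under Assumptions~\ref{ass:family}--\ref{ass:growth}, $\ICPGWS(\alpha)$ abstains with probability $\alpha$, and \eqref{eq:main} holds with \ICPGWS{} in place of \PGWS{}. The lower bound on $\mathfrak E_T(\alpha)$ does not require Assumption~\ref{ass:growth}.
\end{theorem}

The proof is in Appendix~\ref{app:general}. Each half works at one fixed instance and produces an effective gap. Lemma~\ref{lem:ties} then averages over the prior, so no local expansion has to be uniform in the instance.

\section{Conclusion}

The exponent $1/(8\kappa^2)$ of \citet{HHTa} follows from three facts. No policy drives the posterior error much below $e^{-T\Gamma^2/8}$ (Lemma~\ref{lem:posterior}). \PGWS{} reaches this level with $\Gamma$ replaced by an effective gap (Lemma~\ref{lem:limit}). Every effective gap has $\alpha$-quantile $(1+o(1))\alpha/\kappa$ (Lemma~\ref{lem:ties}). The same plan works for exponential families, where a change of measure takes the place of Gaussian conjugacy.

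\appendix

\section{Proof of Lemma~\ref{lem:ties}}\label{app:ties}

Extend the densities by zero outside the interval. For $i\ne j$, let $m_{ij}:=\max_{k\ne i,j}\mu_k$, with $m_{ij}:=-\infty$ if $K=2$. Let $\mu^{ij}(\gamma)$ be the vector $\mu$ with $\mu_j$ replaced by $\mu_i-\gamma$. We split according to the best arm $i$ and the second-best arm $j$, and substitute $\mu_j=\mu_i-\delta u$. For every measurable $\psi\ge0$ this gives
\begin{equation}\label{eq:substitution}
\frac{\EE\,\psi(\mu)}{\delta}
=\sum_{i\ne j}\EE\int_0^\infty f_j(\mu_i-\delta u)\,\one\{\mu_i-\delta u>m_{ij}\}\,\psi\big(\mu^{ij}(\delta u)\big)\,\dd u .
\end{equation}
Wherever the integrand is nonzero, the top-two gap of $\mu^{ij}(\delta u)$ is $\delta u$.

Take $\psi=\one\{G\le\delta\}$. Because $G\ge c_0\Gamma$, the integrand is at most $\|f_j\|_\infty\one\{u\le1/c_0\}$. Because $G/\Gamma\to1$ at ties, for $u\ne1$ it converges to $f_j(\mu_i)\one\{\mu_i>m_{ij}\}\one\{u<1\}$ as $\delta\downarrow0$. By dominated convergence,
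\[
\frac{\PP(G\le\delta)}{\delta}\longrightarrow\sum_{i\ne j}\EE\big[f_j(\mu_i)\one\{\mu_i>m_{ij}\}\big],
\]
and this sum equals $\kappa$ by independence. \qed

\section{Proof of Lemma~\ref{lem:limit}}\label{app:limit}

Put $H:=\sum_k\Delta_k^{-2}$, so that $G^2=2/H$. We have $\Gamma^2H\le K$ everywhere and $\Gamma^2H\to2$ at ties. Thus $G$ is an effective gap.

During the first $T$ rounds, an arm is forced only while it has fewer than $\sqrt T$ pulls. At most $K(\sqrt T+1)$ of these rounds are therefore forced. In particular, there are infinitely many unforced rounds, and at each of them $\min_kN_k(t)\ge\sqrt{t+1}$. Hence $N_k(t)\to\infty$ for every $k$. The strong law gives $M(t)\to\mu$, and so $p_k(t)\to1/(H\Delta_k^2)$, almost surely.

The variables $\one\{A_{t+1}=k\}-\PP(A_{t+1}=k\mid\mathcal F_t)$ are bounded martingale differences, so their averages tend to zero almost surely. The conditional probability equals $p_k(t)$ outside the $o(T)$ forced rounds. It follows that $N_k/T\to1/(H\Delta_k^2)$, that is, $TV_k\to H\Delta_k^2$. Since $\widehat b_T=a^\star$ eventually,
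\[
\frac{R_T}T\longrightarrow\min_{j\ne a^\star}\frac{\Delta_j^2}{2H(\Gamma^2+\Delta_j^2)}=\frac1{4H}=\frac{G^2}8,
\]
where the minimum is attained at $\Delta_j=\Gamma$. \qed

\section{Proof of Theorem~\ref{thm:forced}}\label{app:forced}

Fix a policy with $\mathcal A_T(\pi)=0$, and let $e(\mu):=\PP_\mu(\hat a_T\ne a^\star(\mu))$. Given $\mu$, let $i$ and $j$ be its best and second-best arms, and let $x:=(\mu_i+\mu_j)/2$. Let $\mu'$ be $\mu$ with $\mu_i$ and $\mu_j$ swapped.

Suppose that $\xi_1,\dots,\xi_T$ are i.i.d.\ $\mathcal N(\pm\Gamma/2,1)$, with an unknown sign. Run the policy, answering its pull in round $t$ by $x+\xi_t$ for arm $i$, by $x-\xi_t$ for arm $j$, and by a fresh $\mathcal N(\mu_k,1)$ variable for any other arm $k$. This simulates $\mu$ under the plus sign and $\mu'$ under the minus sign. The test that declares plus exactly when $\hat a_T=i$ has error probabilities at most $e(\mu)$ and $e(\mu')$. The sum of the two error probabilities is smallest for the likelihood-ratio test, which returns the sign of $\sum_t\xi_t$. Therefore
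\[
e(\mu)+e(\mu')\ge2\Phi\big(-\Gamma\sqrt T/2\big).
\]

Let $f$ be the density of $P$. The involution $\mu\mapsto\mu'$ preserves Lebesgue measure, so
\[
\mathcal E_T(\pi)\ge\int\min\{f(\mu),f(\mu')\}\,\frac{e(\mu)+e(\mu')}2\,\dd\mu
\ge\EE\Big[\min\Big\{1,\frac{f(\mu')}{f(\mu)}\Big\}\,\Phi\big(-\Gamma\sqrt T/2\big)\Big].
\]
The right side does not depend on $\pi$, and $f(\mu')/f(\mu)\to1$ at ties. Applying \eqref{eq:substitution} with $\delta=T^{-1/2}$ and then Fatou's lemma, we obtain
\[
\liminf_{T\to\infty}\sqrt T\,\mathfrak E_T(0)\ge\kappa\int_0^\infty\Phi(-u/2)\,\dd u=\sqrt{2/\pi}\,\kappa ,
\]
as claimed. \qed

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

The divergence is
\[
D(x,y)=\Lambda(\theta(y))-\Lambda(\theta(x))-\big(\theta(y)-\theta(x)\big)\Lambda'(\theta(x)).
\]
By convexity of $\Lambda$, it increases as $y$ moves away from $x$ in either direction. By Taylor's formula and \eqref{eq:fisher}, the ratio $q(x,y):=2D(x,y)/(x-y)^2$ extends continuously to $\mathcal I^2$, with $q(x,x)=1$. Let $q_-$ and $q_+$ be its minimum and maximum on $[\mu_{(2)},\mu_{(1)}]^2$. Then $q_-\le1\le q_+$, and both tend to $1$ at ties.

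\subsection{Lower Bound}

The function $G:=\sqrt{q_+}\,\Gamma$ is an effective gap. Fix $\varepsilon>0$, put $\delta:=(1+\varepsilon)\alpha/\kappa$, and use Lemma~\ref{lem:ties} to take $\alpha$ so small that $\PP(G\le\delta)>\alpha$. As in Theorem~\ref{thm:lower}, it suffices to prove that $\liminf_TT^{-1}\log\mathfrak E_T(\alpha)\ge-\delta^2/8$.

Suppose not. Then there are numbers $\beta>\beta'>\delta^2/8$ and, for infinitely many $T$, policies $\pi_T$ with $\mathcal A_T(\pi_T)\le\alpha$ and $\mathcal E_T(\pi_T)\le e^{-\beta T}$. We show that along this sequence
\begin{equation}\label{eq:abstain}
\PP_\mu(\hat a_T={?})\to1\qquad\text{for every }\mu\text{ with }G(\mu)\le\delta .
\end{equation}
Fatou's lemma then gives $\alpha\ge\PP(G\le\delta)$, a contradiction.

Fix such a $\mu$ and an arm $i$. Let $\bar\mu$ be obtained by moving the two largest coordinates of $\mu$ to their midpoint. Then $\max_kD(\mu_k,\bar\mu_k)\le q_+\Gamma^2/8<\beta'$. Some coordinate of $\bar\mu$ other than the $i$th is maximal. Raising it slightly and using continuity, we find a closed ball $B\subset\mathcal I^K$ of positive radius such that
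\[
a^\star(\lambda)\ne i\qquad\text{and}\qquad\max_kD(\mu_k,\lambda_k)\le\beta'\qquad\text{for all }\lambda\in B.
\]
The ball does not depend on $T$, and $P(B)>0$.

Put $U_k:=\sum_{t\le T}\one\{A_t=k\}\big(g(X_t)-\Lambda'(\theta(\mu_k))\big)$. The log-likelihood ratio of the history is
\[
\log\frac{\dd\PP_\lambda}{\dd\PP_\mu}=\sum_k\big(\theta(\lambda_k)-\theta(\mu_k)\big)U_k-\sum_kN_kD(\mu_k,\lambda_k).
\]
Under $\PP_\mu$, each $U_k$ is a sum of martingale differences and has variance at most $T\Lambda''(\theta(\mu_k))$. By Chebyshev's inequality, the event $E_T:=\{\max_k|U_k|\le T^{2/3}\}$ satisfies $\PP_\mu(E_T)\to1$. On $E_T$ the log-likelihood ratio is at least $-\beta'T-O(T^{2/3})$, uniformly over $\lambda\in B$. Hence
\[
e^{-\beta T}\ge\int_B\PP_\lambda(\hat a_T=i)\,P(\dd\lambda)
\ge P(B)\,e^{-\beta'T-O(T^{2/3})}\,\PP_\mu\big(\{\hat a_T=i\}\cap E_T\big).
\]
Since $\beta>\beta'$, this forces $\PP_\mu(\hat a_T=i)\to0$. The arm $i$ was arbitrary, so \eqref{eq:abstain} follows. \qed

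\subsection{Upper Bound}

The abstention probability is $\alpha$ by construction, and \eqref{eq:certificate} holds by a union bound. The proof of Theorem~\ref{thm:upper} therefore applies once we find an effective gap $G$ with $\liminf_TR_T/T\ge G^2/8$ almost surely.

\paragraph{Step 1: Sampling Proportions.}
Write $b:=a^\star$, $w_k:=\min\{1,\Gamma^2/(4c\Delta_k^2)\}$ and $W:=\sum_kw_k$. The two best arms have weight $1$, because $c\le1/4$. As in Appendix~\ref{app:limit}, $N_k(t)\to\infty$. The map $\Lambda'\circ\theta$ is a homeomorphism onto an open interval, so the strong law shows that the default estimate is eventually unused and $\widehat\mu(t)\to\mu$. Thus $p_k(t)\to w_k/W$, and the martingale argument of Appendix~\ref{app:limit} gives $N_k/T\to w_k/W$. Fix an outcome on which these almost-sure statements hold. Take $T$ so large that no default is used and $b$ is the unique leader.

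\paragraph{Step 2: The Posterior.}
As a function of the parameter vector $\lambda$, the likelihood is proportional to $e^{-TJ_T(\lambda)}$, where $J_T(\lambda):=\sum_k(N_k/T)D(\widehat\mu_k,\lambda_k)$. The posterior probability that arm $j\ne b$ is at least as good as the leader is therefore
\[
\frac{\int_{\{\lambda_j\ge\lambda_b\}}e^{-TJ_T(\lambda)}\,P(\dd\lambda)}{\int e^{-TJ_T(\lambda)}\,P(\dd\lambda)} .
\]
For each $\varepsilon>0$, we eventually have $J_T\le\varepsilon$ on a fixed neighborhood of $\mu$, and this neighborhood has positive prior mass. So the denominator is $e^{-o(T)}$.

For the numerator, suppose that $\lambda_j\ge\lambda_b$, and let $z$ be the point of $[\widehat\mu_j,\widehat\mu_b]$ nearest to $\lambda_b$. Then $z$ lies between $\widehat\mu_b$ and $\lambda_b$, and also between $\widehat\mu_j$ and $\lambda_j$, endpoints included. By the monotonicity of $D$,
\[
J_T(\lambda)\ge\min_{z\in[\widehat\mu_j,\widehat\mu_b]}\Big\{\frac{N_b}TD(\widehat\mu_b,z)+\frac{N_j}TD(\widehat\mu_j,z)\Big\}.
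\]
The right side does not depend on $\lambda$. Step~1 and the continuity of $D$ now give
\begin{equation}\label{eq:rate}
\liminf_{T\to\infty}\frac{R_T}T\ge\min_{j\ne b}\ \min_{z\in[\mu_j,\mu_b]}\frac{D(\mu_b,z)+w_jD(\mu_j,z)}W .
\end{equation}

\paragraph{Step 3: The Effective Gap.}
Let $c_j:=q_-/2$ if $j$ is the second-best arm, and $c_j:=c$ otherwise. By Assumption~\ref{ass:growth} and the definition of $q_-$, we have $c_j\ge c$ and $D(x,y)\ge c_j(x-y)^2$ on $[\mu_j,\mu_b]^2$. Minimizing the resulting quadratic in $z$ shows that the inner minimum in \eqref{eq:rate} is at least
\[
C_j:=\frac{c_jw_j\Delta_j^2}{(1+w_j)W}.
\]
Since $w_j\Delta_j^2\ge\Gamma^2$, we have $C_j\ge c\Gamma^2/(2K)$.

At ties, the weights of all but the two best arms tend to $0$, so $W\to2$. For the second-best arm, $C_j=q_-\Gamma^2/(4W)$. For every other $j\ne b$, eventually $C_j=\Gamma^2/(4(1+w_j)W)$. In both cases $C_j/\Gamma^2\to1/8$. Hence $G:=(8\min_{j\ne b}C_j)^{1/2}$ is an effective gap, and \eqref{eq:rate} gives $\liminf_TR_T/T\ge G^2/8$. \qed

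\end{document}
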